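# FedShelf: the value of stale client updates under gradient noise and limited server memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedVARP and FedStale cope with partial participation by storing one stale update per client. The analysis of Rodio and Neglia suggests that storage removes the error from data heterogeneity but amplifies the error from stochastic gradients. We ask how much of this exchange is forced. We allow any server with $md$ bits of memory, where $d$ is the model dimension, and $N$ stateless clients that return one stochastic gradient per participation. For smooth non-convex objectives in high dimension, we determine the optimal number of rounds for every participation profile, noise level, heterogeneity level and memory budget. The bounds match up to logarithms and a constant factor in the accuracy $\epsilon$. They show that: *i)* in a large population, a server must either keep the heterogeneity error or multiply the noise variance by $N/m$; *ii)* even with unlimited memory, noise and staleness together produce a term of order $\epsilon^{-5/2}$; *iii)* the cost of rare participation is set by the worst group of rare clients, discounted by its share of the population.

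## 1 Introduction

In federated learning, a server trains a model on data held by clients that are only occasionally available. FedAvg [2] uses whichever updates arrive, so differences between clients act as noise. MIFA [4] and FedVARP [3] reduce this noise by remembering the last update of every client.

Rodio and Neglia [1] observed that this remedy can backfire. Their algorithm FedStale interpolates between FedAvg and FedVARP, and its convergence bound trades the heterogeneity variance $\sigma_g^2$ against an amplified gradient variance $\sigma^2$. They also argue that avoiding the table of stale updates shifts work to the clients, and they offer guidelines for deciding whether the table is worth keeping. These conclusions rest mainly on upper bounds for one family of algorithms.

This leaves two questions:

*1) Must every algorithm that removes the heterogeneity error amplify the gradient noise?*

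*2) For a given memory budget, when can any use of stale updates beat FedAvg?*

**Our contributions.**

1) We prove a lower bound for arbitrary randomized servers, which may quantize, sketch, cluster or otherwise encode what they store. It depends jointly on the memory, both variances and all participation probabilities.

2) We give an algorithm, FedShelf, that matches this bound up to logarithms.

3) We identify the regimes in which stale updates improve the order of the round complexity.

Section 2 states the problem. Section 3 presents FedShelf and discusses related work. Section 4 contains the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem Definition and Background

The goal is to find a point with small gradient for
$$F(w)=\frac1N\sum_{i=1}^N F_i(w),\qquad w\in\mathbb R^d,\qquad F(0)-\inf F\le\Delta .$$
In round $t$ the server broadcasts a model $w^{(t)}$. Client $i$ then participates with probability $p_i$, and if it does, it returns its identity and one stochastic gradient at $w^{(t)}$. Clients keep no state. This is Algorithm 1 of [1] with $K=1$ local step. A minibatch at the broadcast model is covered by rescaling $\sigma^2$.

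A *server with memory $m\ge1$* carries at most $md$ bits from one round to the next. It has free access to the problem parameters, the round number, the participation history and an infinite random seed. Its broadcast is any measurable function of these and of its state. Its next state may also depend, arbitrarily, on the exact replies of the round. We write $m=\infty$ for a server that retains everything. Up to numerical precision, FedAvg has $m=1$ and FedStale has $m\approx N$.

Let $p_{\rm var}^{-1}=\frac1N\sum_i(1-p_i)/p_i$. After tuning the step sizes, the $\epsilon^{-4}$ terms in the round bounds of [1] are
$$\text{FedAvg: }\ \frac{L\Delta(\sigma^2+\sigma_g^2)}{Np_{\rm var}\,\epsilon^4},\qquad\qquad \text{FedVARP: }\ \frac{L\Delta\,\sigma^2\,p_{\rm avg}}{p_{\rm var}\,p_{\min}\,\epsilon^4}.\tag{1}$$
The lower bound of [1] is of order $p_{\min}^{-1}(L\Delta/\epsilon^2)^{1/3}$. It uses exact gradients and local objectives with smoothness of order $NL$, and it involves neither variance nor memory.

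## 3 The FedShelf Algorithm

### 3.1 A motivating example

The following count is informal. Let $p_i=p$ and $\nu=\sigma^2/\epsilon^2\ge1$, and suppose that the client gradients differ by large offsets. An offset cancels when a fresh reply is compared with a stale reply of the same client. One descent step needs about $\nu$ such comparisons. A cache of $a\le m$ replies yields $ap$ comparisons per round, so a step takes $\nu/(ap)$ rounds.

The cache also has a shelf life. Each step moves the local gradients by about $\epsilon$, so after $\sqrt\nu$ steps their drift exceeds the noise. Refilling the cache takes $a/(Np)$ rounds. The cost per step is therefore
$$\min_{a\le m}\ \frac1p\Big(\frac\nu a+\frac a{N\sqrt\nu}\Big)\asymp\frac1p\Big(\frac\nu m+\frac{\nu^{1/4}}{\sqrt N}\Big).$$
We will show that no encoding of the past avoids either term.

### 3.2 Comparing fresh and stale updates at several time scales

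Order the clients so that $p_1\le\dots\le p_N$, and set
$$\Lambda=\lceil\log_2 2N\rceil,\quad \delta=\epsilon/\Lambda^2,\quad R=\lceil L\Delta/\delta^2\rceil,\quad k_0=\lceil N\epsilon/\sigma_g\rceil .$$
FedShelf ignores the clients $i<k_0$. It splits the others into groups $\{k',\dots,2k'-1\}$ for $k'=k_0,2k_0,4k_0,\dots$, merging an incomplete last group into its predecessor.

For each group $G$ it maintains an estimate of $\nabla_G(w)=\frac1N\sum_{i\in G}\nabla F_i(w)$. It takes $R$ steps of length $\delta/L$ against the sum of these estimates and returns a uniformly random iterate. Different groups are served in different rounds.

Fix a group with size $k$ and least probability $p$. By discarding replies at random, the server makes every member participate with probability exactly $p$. Put
$$\alpha=\tfrac kN,\quad \nu=(\alpha\sigma/\delta)^2,\quad n=\min\{k,\lceil(\alpha\sigma_g/\delta)^2\rceil\},\quad q=\tfrac nk,\quad m'=\min\{m,k\},$$
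and let $h$ be the least power of two with $h^2\ge1+\nu$. There are three routines.

**Fresh$(w)$.** Broadcast $w$ until $\min\{k,\max\{n,h^2\}\}$ distinct members have replied, breaking ties at random. Do this $\lceil h^2/k\rceil$ times. Return $\alpha$ times the average of these replies.

**Poll$(w,\pi)$, for $\pi\le1/2$.** Broadcast $w$ for $\lceil2\pi/p\rceil$ rounds. Each member appears with probability at least $1-e^{-2\pi}\ge\pi$. Keep first replies, thinned so that each member is heard independently with probability exactly $\pi$.

**Shelf$(w',\ell,r)$, for $h\le\ell\le\sqrt{m'}$.** This routine answers up to $r$ requests $w$ with estimates of $\nabla_G(w)-\nabla_G(w')$. Set
$$b=\ell^2/4,\qquad \kappa=\min\{m'/(2k),\sqrt{rb/k}\},\qquad \pi=b/(k\kappa)\le1/2 .$$
Fill a cache with the replies $\hat g_i(w')$ from Poll$(w',\kappa)$, and rebuild it after every $\lceil1/(2\pi)\rceil$ requests. On a request $w$, run Poll$(w,\pi)$, let $\mathcal A$ be the set of cached members that are heard, and return
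$$\frac1N\sum_{i\in\mathcal A}\frac{\hat g_i(w)-\hat g_i(w')}{\pi_i}.$$
Here $\pi_i=\pi$ if $i$ belonged to an earlier set $\mathcal A$ of the current cache. Otherwise, if this cache has already served $a$ requests,
$$\pi_i=\pi\,\frac{\kappa(1-\pi)^a}{1-\kappa+\kappa(1-\pi)^a}.$$

**Schedule.** The estimate of the group is updated every $\lceil1/\alpha\rceil$ steps. Call these moments ticks $j=0,1,\dots$, with models $w_j$. The *plain schedule* calls Fresh at every tick. The *stale schedule* is available if $h^2\le qm'$. With $P$ the largest power of two such that $P^2\le qm'$, it acts as follows.

1. If $P$ divides $j$, call Fresh$(w_j)$.
2. Otherwise, if $h$ divides $j$, let $\ell$ be the largest power of two dividing $j$. Add the answer of Shelf$(w_{j-\ell},\ell,1)$ to the estimate of tick $j-\ell$.
3. Otherwise let $j'=h\lfloor j/h\rfloor$. Add the next answer of Shelf$(w_{j'},h,h)$ to the estimate of tick $j'$.

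Each group uses the available schedule with the smaller cost bound in Appendix A.

### 3.3 Comparison to related work

**Smaller tables.** ClusterFedVARP [3], FedAdaVR [5] and FedSteer [6] shrink the table by clustering, quantization and partial caching. With one local step, all such servers are subject to our lower bound.

**Variance reduction.** Normalized steps and recursive differences come from SPIDER [7], and nested reference points from SNVRG [8]. Those methods evaluate one component at two points. FedShelf must wait for a client to return, and it uses Horvitz–Thompson weights because the requests depend on the cache.

**Oracle lower bounds.** Chains of hidden directions are due to Carmon et al. [9], with stochastic versions in [10] and versions for slow workers in [19]. The closest result is that of Peng, Tang and Jia [11]: an algorithm that chooses its components needs $\Omega(N+\sqrt N L\Delta/\epsilon^2)$ exact gradients. We borrow their ideas of spreading each direction weakly over all components and of counting quickly finished stages. None of these bounds restricts memory or captures the joint effect of noise and staleness.

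**Memory lower bounds.** The results of [12, 13] concern one nonsmooth convex function with an exact oracle. Our information argument is closer to work on collisions in streams [14, 15], and it was suggested by Clarkson's sampling lemma [18]. The masks below imitate secure aggregation [17].

## 4 Convergence Analysis

We use the assumptions of [1].

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use independent randomness at each call.

**Assumption 3.** $\|\nabla F_i(w)-\nabla F(w)\|\le\sigma_g$ for all $i$ and $w$.

**Assumption 4.** Participation is independent across clients and rounds, with probabilities $0<p_1\le\dots\le p_N$.

Throughout, $\epsilon\le\min\{\sigma_g/2,\sqrt{L\Delta},L\Delta/\sigma\}$, and $c,C$ denote positive universal constants. Let $S=L\Delta/\epsilon^2$. For the $k$ least participating clients, define
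$$\alpha=\frac kN,\qquad \nu=\Big(\frac{\alpha\sigma}\epsilon\Big)^2,\qquad n=\min\Big\{k,\Big(\frac{\alpha\sigma_g}\epsilon\Big)^2\Big\},\qquad q=\frac nk,\tag{2}$$
$$\mathcal R_k=\frac\nu k+q+\alpha S\Bigg[\frac\nu k+\min\Bigg\{\underbrace{q}_{\text{fresh only}},\ \underbrace{\frac\nu m+\sqrt{\frac qm}+\frac{(1+\nu)^{1/4}}{\sqrt k}}_{\text{with stale updates}}\Bigg\}\Bigg].$$
The round complexity is governed by
$$\mathcal T=S+\max_{N\epsilon/\sigma_g\le k\le N}\ \frac{\mathcal R_k}{p_k}.$$

**Theorem 1 (Upper bound).** *Under Assumptions 1–4, with probability at least $3/4$, FedShelf returns $w$ with $\|\nabla F(w)\|\le C\epsilon$ within $C\Lambda^C\mathcal T$ rounds. It uses $\widetilde O(md+N)$ bits, where $\widetilde O$ hides logarithms of $N$, $S$, $\sigma/\epsilon$, $\sigma_g/\epsilon$ and $1/p_1$.*

Two special cases follow by substitution, since $\mathcal R_k$ is nondecreasing in $k$ and $\mathcal R_{k'}\le C\mathcal R_k$ for $k'\le3k$.

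**Corollary 2 (Many rare clients).** *Let $p_i=p$ for the least participating half of the clients, and let $N\ge\sigma_g^2/\epsilon^2$. Then*
$$\mathcal T\asymp\frac{L\Delta}{\epsilon^2}+\frac{\sigma_g^2}{Np\,\epsilon^2}+\frac{L\Delta\,\mathcal V}{Np\,\epsilon^4},$$
$$\mathcal V=\sigma^2+\min\Big\{\sigma_g^2,\ \ \frac Nm\sigma^2+\sqrt{\frac Nm}\,\sigma_g\epsilon+\sqrt{N\epsilon^3(\sigma+\epsilon)}\Big\}.$$

FedAvg has $\sigma^2+\sigma_g^2$ in place of $\mathcal V$. Replacing $\sigma_g^2$ by something smaller costs a factor $N/m$ on $\sigma^2$. The last term remains when $m=\infty$. For $\sigma\ge\epsilon$ it corresponds to $L\Delta\sqrt\sigma/(p\sqrt N\epsilon^{5/2})$ rounds.

**Corollary 3 (One rare client).** *Let $p_1=p$ and $p_i=1$ for $i>1$. If $\sigma_g<N\epsilon$, then $\mathcal T$ does not depend on $p$. Otherwise, for every $m$, it depends on $p$ only through*
$$\frac{\mathcal R_1}p=\frac1p\Big(1+\frac{\sigma^2}{N^2\epsilon^2}\Big)\Big(1+\frac{L\Delta}{N\epsilon^2}\Big).$$

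For $p\le1/2$, the $\epsilon^{-4}$ part of this expression is smaller than the FedVARP bound in (1) by a factor of order $N^2/p$.

Our main result is that no server does substantially better.

**Theorem 4 (Lower bound).** *Let $m\in[1,\infty]$, and let $d\ge d_0$, where $d_0$ is polynomial in $N$ and $\mathcal T$. For every server with memory $m$ there is a problem satisfying Assumptions 1–4 on which, with probability at least $3/4$,*
$$\|\nabla F(w^{(t)})\|>c\,\epsilon\qquad\text{for all } t\le c\,\mathcal T/\Lambda .$$

### 4.1 When is storage worthwhile?

In the setting of Corollary 2, Theorem 4 shows that FedAvg is optimal, up to a logarithm, in each of the following cases.

*Guideline A: Do not store stale updates if the fraction of clients that fits in memory, $\min\{m,N\}/N$, is at most of order $(\sigma^2+\epsilon^2)/\sigma_g^2$.*

*Guideline B: Do not store stale updates, whatever the memory, if $N$ is at least of order $\sigma_g^4/(\epsilon^3(\sigma+\epsilon))$.*

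When both conditions fail by a large factor, $\mathcal V\ll\sigma^2+\sigma_g^2$, and FedShelf realizes the gain up to logarithms.

## 5 Conclusion

The exchange between heterogeneity error and noise observed in [1] has a counterpart for all algorithms. For a large population of rare clients, its size is set by the fraction of the population that the server can remember. Our bounds leave logarithmic gaps, and the lower bound needs high dimension. It does not cover several local steps or clients that keep state.

## Appendix A. Upper bound

We use the notation of Section 3.2. If $w$ and $w'$ are at most $\ell$ ticks apart, then $\alpha L\|w-w'\|\le2\ell\delta$.

### A.1 Supporting lemmas

**Lemma 1 (Fresh estimates).** *Fresh has mean squared error at most $2\delta^2$. It takes $O(1+\Lambda(q+\nu/k)/p)$ rounds in expectation.*

*Proof.* Each repetition hears a uniformly random subset of some size $n'\ge n$. The sampling variance is zero if $n'=k$, and at most $\alpha^2\sigma_g^2/n\le\delta^2$ otherwise. At least $h^2$ replies are averaged, so the noise variance is at most $\delta^2$.

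A geometric waiting time is the ceiling of an exponential time with rate at least $p$. One repetition therefore takes at most $1+\frac1p\sum_{a<n'}\frac1{k-a}\le1+\frac{\Lambda n'}{kp}$ rounds in expectation. Finally, $h^2\le4(1+\nu)$ and $n\ge1$. ∎

**Lemma 2 (Stale estimates).** *Suppose that each request to Shelf$(w',\ell,r)$ is within $\ell$ ticks of $w'$ and depends on the cache only through earlier answers. Then each answer has expected error $O(\delta)$. The total number of rounds is*
$$O\Big(r+\frac1p\Big(\ell\sqrt{r/k}+\frac{r\ell^2}{m'}\Big)\Big).$$

*Proof.* Imagine that $\hat g_i(w')$ is drawn for every member. Condition on these vectors, on the earlier sets $\mathcal A$, and on all other randomness that determines $w$. By Bayes' rule, the events $\{i\in\mathcal A\}$ are independent with probabilities $\pi_i$.

Since $a\pi\le1/2$, we have $\pi_i\ge\kappa\pi/2=b/(2k)$. The noiseless answer is thus unbiased, with variance at most $\frac2b(\alpha L\|w-w'\|)^2\le32\delta^2$.

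The weights $\mathbf 1_{i\in\mathcal A}/\pi_i$ have second moment at most $2k/b$. They depend only on participation and thinning, so they are independent of the stale noise. The fresh noise is conditionally centered. Each noise term therefore has second moment at most $2\alpha^2\sigma^2/b\le8\delta^2$.

At most $1+2r\pi$ caches are built, so the routine takes $O(r+(\kappa+r\pi)/p)$ rounds. Substituting $\kappa$ and $\pi$ gives the claim. ∎

### A.2 Proof of Theorem 1

*Accuracy.* Each group estimate is a sum of $O(\Lambda)$ answers, and reusing it between ticks adds an error of at most $\delta$. There are at most $\Lambda$ groups. By Assumption 3, $\sum_G\nabla_G$ is within $\epsilon$ of $\rho\nabla F$, where $\rho=(N-k_0+1)/N\ge1/2$. Hence the total estimate $\hat g$ satisfies $\hat g/\rho=\nabla F+e$ with $\mathbb E\|e\|\le C\epsilon$.

Round $\hat g/\|\hat g\|$ toward zero on the lattice $(2\sqrt d)^{-1}\mathbb Z^d$. The resulting direction $u$ has $\|u\|\le1$ and $\langle u,\hat g\rangle\ge\|\hat g\|/2$. By smoothness,
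$$F\big(w-\tfrac\delta Lu\big)\le F(w)-\tfrac\delta{2L}\big(\|\nabla F(w)\|-3\|e\|-\delta\big).$$
Summing over the $R$ steps shows that a random iterate has $\mathbb E\|\nabla F\|\le C\epsilon$.

*Rounds.* A group has at most $\alpha R$ ticks after tick $0$. We claim that its expected cost is
$$O\big(1+\alpha R+\Lambda\,[\,q+\nu/k+\alpha R\,\vartheta\,]/p\big),$$
where $\vartheta$ depends on the schedule. For the plain schedule, Lemma 1 gives $\vartheta=q+\nu/k$.

For the stale schedule, case 1 occurs at most $1+\alpha R/P$ times, and $h^2\le n$. Case 2 occurs at most $\alpha R/\ell$ times for each $\ell$. If there is any tick after $0$, then $\alpha R\ge1$, and $\sigma\epsilon\le L\Delta$ gives $h\le4\alpha R$. So case 3 starts $O(\alpha R/h)$ routines. By Lemmas 1 and 2 we may take
$$\vartheta=\frac qP+\frac P{m'}+\sqrt{\frac hk}+\frac{h^2}{m'}
=O\Big(\frac\nu k+\frac\nu m+\sqrt{\frac qm}+\frac{(1+\nu)^{1/4}}{\sqrt k}\Big).\tag{3}$$
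Here we used $qm'\ge1$ and $1/m'\le1/m+1/k$.

If the stale schedule is unavailable, then $q<4(1+\nu)/m'$. This implies $q=O(\nu/m'+\sqrt{q/m'})$, so the plain schedule already meets (3).

A group that starts at client $k'$ has size between $k'$ and $3k'$. Replacing $\delta$ by $\epsilon$ costs a power of $\Lambda$. The expected total is therefore at most $C\Lambda^C\mathcal T$.

*Memory.* Round all replies and stored estimates to the lattice $(\delta/\sqrt d)\mathbb Z^d$. This adds $O(\delta)$ to the expected error of each answer. Running sums are kept exactly, since an answer uses at most two distinct weights. A lattice point of norm at most $x\delta$ needs $O(d\log(2+x))$ bits, and models are stored in the same way.

Along the trajectory, $\|\nabla F_i\|\le\sigma_g+\sqrt{2L\Delta}+R\delta$. By Chebyshev's inequality, with probability $0.99$ a polynomial $x$ suffices for all replies used.

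Each group holds $O(\Lambda)$ models and estimates, one cache, and the identities of the members heard. A cache has binomial size with mean at most $m/2$. With probability $0.99$, all caches have size $O(m+\log(2\Lambda R))$. The server aborts if either event fails. Markov's inequality, applied to the accuracy and to the rounds, completes the proof. ∎

## Appendix B. Lower bound

The hard objective is a chain of hidden directions that must be estimated one after another. Only rare clients report the current direction, and each report is covered by a client-specific mask. Masks that move along the chain defeat every server. Static masks defeat servers that cannot remember them.

Fix $k\ge N\epsilon/\sigma_g$ and use the notation (2), so that $1\le n\le k$. Put $h=\sqrt{1+\nu}$ and $p=p_k$. A server can discard replies using its seed, so we may assume that $p_i=p$ for all $i\le k$. Other symbols are local to this appendix.

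We write $o(1)$ for terms that vanish as $d\to\infty$. Each is at most a polynomial in $N$ and $\mathcal T$ divided by $\sqrt d$.

### B.1 The hard objectives

Fix $J\ge1$. Write $x=(u,\tau,y_1,\dots,y_J)$, with $\tau\in\mathbb R$, $y_j\in\mathbb R^{\lfloor d/(2J)\rfloor}$, and $u\in\mathbb R^D$ holding the remaining $D\ge d/2-1$ coordinates.

Fix smooth, nonnegative, nonincreasing functions on $[0,\infty)$, all constant on $[0,0.2]$, such that:

- $\psi=1$ on $[0,0.4]$ and $\psi=0$ on $[0.6,\infty)$;
- $\phi'\le-1$ on $[0.4,0.6]$ and $\phi=0$ on $[0.8,\infty)$;
- $\Phi'\le-2$ on $[0.4,2]$ and $\Phi=0$ on $[3,\infty)$.

Let $\chi\ge0$ be smooth, equal to $1$ on $[-0.4,0.4]$ and to $0$ outside $(-0.6,0.6)$, with integer translates summing to $1$.

Let $\Pi(u)=\lambda(\|u\|)u$, where $r\lambda(r)$ is smooth, concave, equal to $r$ on $[0,2]$ and constant on $[3,\infty)$. Then $\Pi$ and $\Pi''$ are bounded independently of $d$, $\|\Pi'\|\le1$, and $\lambda$ is positive and nonincreasing.

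Draw independent uniform unit *keys* $e_j$, and vectors $v_j,z_{ij}\sim\mathcal N(0,I_D/D)$. For a parameter $B$, define
$$X_{ij}=v_j+\sqrt B\,z_{ij},\quad r_j=\|y_j-e_j\|,\quad o_j=\psi(r_j),\quad \omega_j=o_{j-1}\,\chi(\tau-j+\tfrac12).$$
By convention $o_j=1$ for $j\le0$ and $o_j=0$ for $j>J$. With a large constant $\Gamma$, set
$$V=\int_0^\tau\sum_{j\in\mathbb Z}(1-2o_j)\chi(t-j)\,dt,$$
$$H=\tfrac12\|u\|^2+\tfrac12\|y\|^2+\Gamma V-\sum_{j=1}^J\Big[\Gamma\phi(r_j)+\big(o_{j+1}+\omega_j\psi(\|u-v_j\|)\big)\Phi(r_j)\Big],$$
$$F_i=H+\frac{\mathbf 1_{i\le k}}\alpha\Big(\mu_i(x)-\sum_{j=1}^J\omega_j\langle\Pi(u),X_{ij}\rangle\Big).$$

Let $c_0$ be a small constant. The masks $\mu_i$ are independent and of one of two kinds.

- *Static:* $\mu_i(x)=\sqrt{c_0n}\,\langle b_i,x\rangle$, with $b_i\sim\mathcal N(0,I_d/d)$.
- *Moving:* with $R_\ell=2^\ell h$, $A_\ell=2^{3\ell/4}h$ and $z_{i\ell a}\sim\mathcal N(0,I_D/D)$,
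$$\mu_i(x)=\sqrt{c_0}\sum_{\ell\ge0:\,A_\ell^2\le n}\ \sum_{a=0}^JA_\ell R_\ell\,\chi(\tau/R_\ell-a)\,\langle\Pi(u/R_\ell),z_{i\ell a}\rangle .$$

A stochastic gradient is computed after replacing each $X_{ij}$ by $X_{ij}+\sqrt\Sigma\,\zeta_j$, with fresh independent $\zeta_j\sim\mathcal N(0,I_D/D)$. It is unbiased by linearity. We always take $B\le2c_0n$ and $\Sigma\le c_0\nu$.

Let $\mathcal E$ be the event that all vectors $v_j,z_{ij},b_i,z_{i\ell a}$ have norm in $[0.9,1.1]$, and that the averages of the last three families over $i\le k$ have norm at most $2/\sqrt k$. It has probability $1-o(1)$.

**Lemma 3 (Geometry).** *On $\mathcal E$:*

*(a) Each $F_i$ is $C\sqrt{1+B}/\alpha$-smooth, $\|\nabla F_i-\nabla F\|\le C\sqrt n/\alpha$, the gradient variance is at most $C\nu/\alpha^2$, and $F(0)-\inf F\le CJ$.*

*(b) If $r_J>0.8$, then $\|\nabla F(x)\|>0.1$.*

*Proof.* (a) The Hessian of $H$ in $y$ is block tridiagonal with bounded blocks. At any point, only boundedly many terms contribute to the second derivatives that involve $u$ or $\tau$. So $H$ is $C$-smooth.

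Near any point, at most two terms $\omega_j\langle\Pi(u),X\rangle$ are nonzero. Each has gradient and Hessian of norm at most $C\|X\|$. Scale $\ell$ of a moving mask has gradient $O(A_\ell)$ and Hessian $O(A_\ell/R_\ell)=O(2^{-\ell/4})$. Summing these geometric series gives the first three claims.

Let $F^\circ=H-\sum_j\omega_j\langle\Pi(u),v_j\rangle$. The same estimates, applied to averages over $i$, give $\|\nabla(F-F^\circ)\|\le C\sqrt{c_0n/k}$. Fix $c_0$ so that this is at most $0.1$. The bound on the gap follows because $V\ge|\tau|-2(J+1)$ and the other non-quadratic terms of $F^\circ$ total $O(J)$.

(b) Suppose that $\|\nabla F^\circ(x)\|\le0.2$. Let $\eta_j$ be the derivative in $r_j$ of the non-quadratic terms of $F^\circ$. For $r_j>0$,
$$\nabla_{y_j}F^\circ=e_j+(r_j+\eta_j)\frac{y_j-e_j}{r_j},\qquad\text{so}\qquad r_j+\eta_j\le1.2 .$$
All contributions to $\eta_j$ are nonnegative, except that of $\omega_{j+1}\langle\Pi(u),v_{j+1}\rangle$. This one is bounded independently of $\Gamma$ and vanishes unless $r_j\in[0.4,0.6]$.

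For large $\Gamma$, the term $\Gamma\phi$ therefore excludes $r_j\in[0.4,0.6]$, so every $o_j$ is $0$ or $1$. If $o_j=0$ with $1\le j\le J$, then $r_j\in(0.6,1.2]$ and $\eta_j\le0.6$. Since $\Phi'\le-2$ there,
$$o_{j+1}+\omega_j\psi(\|u-v_j\|)\le0.3 .\tag{4}$$
Let $j\le J$ be the first index with $o_j=0$. By (4), $o_l=0$ for all $l\ge j$.

Hence $|\partial_\tau V|=1$ unless $|\tau-j+\frac12|<0.1$. The other $\tau$-derivatives are bounded independently of $\Gamma$, so $\tau$ must lie in this interval. Then $\omega_j=1$, all other gates vanish, and
$$\nabla_uF^\circ=u-\Pi'(u)v_j+\rho\,(u-v_j)\qquad\text{for some }\rho\ge0 .$$
This gives $(1+\rho)\|u\|\le0.2+1.1(1+\rho)$, so $\Pi'(u)=I$. It follows that $\|u-v_j\|\le0.2$, which contradicts (4). ∎

### B.2 Stages

Obtain $F_i^{[j]}$ from $F_i$ by setting $o_l$, $\phi(r_l)$ and $\Phi(r_l)$ to zero for all $l\ge j$. This function involves no key $e_l$ with $l\ge j$ and no $v_l$ with $l>j$. It involves $v_j$ only through $X_{ij}$. It agrees with $F_i$ near any point where
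$$r_l>0.8\ \text{ for all } l\ge j\qquad\text{and}\qquad\|u-v_j\|>0.6 .\tag{5}$$

Fix $s\ge1$ and put $\theta=ps$. Write $\hat u=u/\|u\|$, with $\hat 0=0$. The *ideal run* has stages $1,\dots,J$, and in stage $j$ the clients answer with $F_i^{[j]}$.

After its first round, stage $j$ ends as soon as the next broadcast has $\langle\hat u,v_j\rangle\ge1/2$. That broadcast opens stage $j+1$. In any case a stage ends after $s$ rounds, and we call it *early* if it is shorter. Participation and noise are drawn in advance, independently for each stage.

**Lemma 4 (Reduction to stages).** *Suppose that the expected number of early stages is at most $J/20+o(1)$. Then, with probability at least $0.9-o(1)$, the event $\mathcal E$ holds and all broadcasts of the real run in rounds $t\le Js/2$ have $\|\nabla F\|>0.1$.*

*Proof.* The ideal run through stage $j$ is independent of $e_l$ for $l\ge j$. The inequality $r_l\le0.8$ requires $\langle y_l,e_l\rangle\ge0.6\|y_l\|>0$, which has probability $o(1)$. Likewise, the first broadcast of stage $j$ is independent of $v_j$, so it has $\langle\hat u,v_j\rangle<1/2$ with probability $1-o(1)$.

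On $\mathcal E$, $\|u-v_j\|\le0.6$ implies $\langle\hat u,v_j\rangle\ge\sqrt{0.45}>1/2$. So, with probability $1-o(1)$, (5) holds throughout the ideal run. The real run then coincides with it, and Lemma 3(b) applies. By Markov's inequality, at least half of the stages have full length with probability at least $0.9-o(1)$. ∎

### B.3 Moving masks and unlimited memory

**Lemma 5 (Shelf life).** *With moving masks and any server, the expected number of early stages is at most*
$$\frac{64Jk\theta}{\max\{B,\Sigma\}}+o(1).$$
*If $B=c_0$ and $\Sigma=c_0\nu$, it is also at most $CJk\theta\,(1/n+\theta/h)+o(1)$.*

*Proof. Step 1: reduction to linear algebra.* Collect all Gaussian vectors, including the noise, as the columns of $\mathbf G\in\mathbb R^{D\times Q}$. The number $Q$ does not depend on $d$.

The matrix $\Pi'(u)-\lambda(\|u\|)I$ is a multiple of $uu^\top$. So a reply in stage $j$ is determined by the broadcast, the keys, $v_1,\dots,v_{j-1}$, the row $u^\top\mathbf G$, and the single combination
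$$\mathbf G\mathbf a=-\lambda(\|u\|)\sum_{l\le j}\omega_l(X_{il}+\sqrt\Sigma\,\zeta_l)+\sqrt{c_0}\sum_{\ell,a}A_\ell\,\lambda(\|u\|/R_\ell)\,\chi(\tau/R_\ell-a)\,z_{i\ell a}.$$
The ideal run can thus be generated by adaptive left and right multiplications of $\mathbf G$, with $v_j$ read when stage $j$ ends.

Let $P_t$ project onto the span of the right multipliers used before broadcast $t$. Let $\tilde u_t$ be the Gram–Schmidt vectors of the $u_t$. Conditioning a Gaussian matrix on linear measurements leaves its unmeasured orthogonal component unchanged in law, and by induction this also holds for adaptive measurements (as in [16]). Hence $\mathbb E\|\tilde u_t^\top\mathbf G(I-P_t)\|^2\le Q/D$.

Since the ranges of the $P_t$ increase,
$$\|\hat u_t^\top\mathbf G(I-P_t)\|^2\le\sum_{t'\le t}\|\tilde u_{t'}^\top\mathbf G(I-P_{t'})\|^2 .$$
With probability $1-o(1)$, the right side is at most $1/16$ for all $t$, and $\|\mathbf G\|\le2$.

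Let $\mathbf e$ be the coordinate vector of the column $v_j$. Call $\mathbf a^*$ an *imitation* for stage $j$ if $\mathbf e-\mathbf a^*$ is orthogonal to all right multipliers used before $v_j$ is read. At the broadcast $t$ that ends the stage, $\|P_t\mathbf e\|\le\|\mathbf a^*\|$. On the event above, an early stage therefore has $1/2\le1/4+2\|\mathbf a^*\|$, that is, $\|\mathbf a^*\|^2\ge1/64$.

*Step 2: cheap imitations.* We build $\mathbf a^*$ separately on the columns of each client $i\le k$ that replies in stage $j$. There are three options, and we call the squared norm their cost.

1. Put weight $B^{-1/2}$ on $z_{ij}$. This costs $1/B$.
2. Put weight $\Sigma^{-1/2}$ on the noise vector $\zeta_j$ of each of its replies in the stage. This costs $1/\Sigma$ per reply.
3. Suppose that the client replies once in the stage. If $\omega_j=0$ in that reply, nothing is needed. Otherwise $|\tau-j|<1.1$. Let $\rho$ be the distance from $j$ to the nearest value of $\tau$ in its earlier replies, with $\rho=\infty$ if there are none. Take a scale with $3R_\ell\le\rho$ and an index $a$ with $\chi(\tau/R_\ell-a)\ge1/2$. The column $z_{i\ell a}$ occurs in no earlier multiplier. Since $\lambda(\|u\|/R_\ell)\ge\lambda(\|u\|)$, a suitable weight on it costs at most $4/(c_0A_\ell^2)$.

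The expected number of replies is at most $Jk\theta$, so options 1 and 2 prove the first claim.

For the second claim, these two options cost at most $C/h^2$ per reply. Put $f(\rho)=h^{-2}(1+|\rho|/h)^{-3/2}$. For a client that replies once, use the largest admissible scale in option 3, or options 1 and 2 if there is none. The cost is at most $C/n+Cf(\rho)$. For a client that replies several times, the cost is at most $C/h^2$ times its number of pairs of replies in the stage.

Let $\xi_{it}$ indicate participation and let $j(t)$ be the stage of round $t$. The total cost over all stages is at most
$$\frac Cn\sum_{i,t}\xi_{it}+C\sum_i\sum_{t'<t}\xi_{it'}\,\xi_{it}\Big(f\big(\tau_{t'}-j(t)\big)+\frac{\mathbf 1_{j(t)=j(t')}}{h^2}\Big).$$
The stage $j(t)$ is determined before $\xi_{it}$ is revealed, so in expectation we may replace $\xi_{it}$ by $p$. Each stage has at most $s$ rounds, and $\sum_jf(\tau-j)\le C/h$ for every $\tau$. The expected total is therefore at most $CJk\theta(1/n+\theta/h)$. ∎

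### B.4 Static masks and limited memory

**Lemma 6 (Unmasking needs memory).** *Let $\xi\in\{0,1\}^{k\times s}$ have independent Bernoulli$(p)$ entries, with $ps\le1/4$. Independently, let $\mathcal D_i=(z_i,b_i)$, $i\le k$, be independent standard Gaussian vectors. Consider states $W_0,\dots,W_s$, each taking at most $e^M$ values, such that:*

- *$W_0$ is a function of $(b_i)_{i\le k}$;*
- *$W_t$ is a function of $W_{t-1}$, of $\xi_{\le t}$, and of $Y_{it}=b_i+\delta_{it}$ for those $i$ with $\xi_{it}=1$;*
- *$\delta_{it}$ is a function of $(W_{t-1},\xi_{<t},z_i)$.*

*Then every function $g$ of $(W_s,\xi)$ with $\|g\|\le1$ satisfies*
$$\Big(\mathbb E\Big\langle g,\sum_iz_i\Big\rangle\Big)^2\le40\,psM+10\,p\sum_{i,t}\mathbb E\|\delta_{it}\|^2 .$$

*Proof. Step 1: delete visits.* For a function $f$ of one row of $\xi$, define
$$\partial_tf=f(\xi_{<t},1,0,\dots,0)-f(\xi_{<t},0,0,\dots,0).$$
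For fixed data, regard $g$ as a function of $\xi$, and let $\partial_{it}$ apply $\partial_t$ to row $i$. By telescoping, $g=g|_{\text{row }i=0}+\sum_t\xi_{it}\,\partial_{it}g$. The first term does not depend on $z_i$. Hence
$$\mathbb E\Big\langle g,\sum_iz_i\Big\rangle=p\sum_{i,t}\mathbb E\langle\partial_{it}g,z_i\rangle .$$

A client appears at some time $\ge t$ with probability $q_t\le1/4$. Form a pool $U_t$ that contains all such clients, and each other client independently with probability $(1/2-q_t)/(1-q_t)$. Then $U_t$ is a uniformly random subset, independent of $(\mathcal D,\xi_{<t})$. Put
$$\mathcal C_{it}=(\xi_{<t},\,U_t\setminus i,\,\mathcal D_{U_t\setminus i}),\qquad Z_{it}=\mathbb E[z_i\mid W_{t-1},Y_{it},\mathcal C_{it}],$$
$$G_{it}=\mathbb E[\partial_{it}g\mid\mathcal D,\xi_{<t},U_t\setminus i].$$
From time $t$ on, the two runs in $\partial_{it}g$ use the data only through $W_{t-1}$, $Y_{it}$ and $\mathcal D_{U_t\setminus i}$. So $G_{it}$ is a function of $(W_{t-1},Y_{it},\mathcal C_{it})$, and $\mathbb E\langle\partial_{it}g,z_i\rangle=\mathbb E\langle G_{it},Z_{it}\rangle$. By the Cauchy–Schwarz inequality, it suffices to prove
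$$\sum_i\mathbb E\|Z_{it}\|^2\le8M+2\sum_i\mathbb E\|\delta_{it}\|^2\quad\text{for each }t,\tag{6}$$
$$p\sum_{i,t}\mathbb E\|G_{it}\|^2\le5 .\tag{7}$$

*Step 2: proof of (6).* We use the fact that a law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to the standard Gaussian. Let $\iota_i=I(\mathcal D_i;W_{t-1}\mid\mathcal C_{it})$. Work conditionally on $\mathcal C_{it}$, average over it at the end, and drop indices.

Given $(W,z)$, the map $b\mapsto Y$ is a translation. Compare the law of $(W,z,Y)$ with the product of the law of $W$ and two standard Gaussians. The relative entropy equals
$$\iota_i+\mathbb E\langle b,\delta\rangle+\tfrac12\mathbb E\|\delta\|^2 .$$
By the chain rule, it is at least $\frac12\mathbb E\|Z\|^2$. Moreover,
$$\mathbb E\langle b,\delta\rangle\le\tfrac12\mathbb E\big\|\mathbb E[b\mid W,z]\big\|^2+\tfrac12\mathbb E\|\delta\|^2\le\iota_i+\tfrac12\mathbb E\|\delta\|^2 .$$
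Thus $\mathbb E\|Z\|^2\le4\iota_i+2\mathbb E\|\delta\|^2$.

To sum the $\iota_i$, give the clients independent uniform labels in $[0,1]$, and represent the pool as the labels below $1/2$. Expand $I(\mathcal D;W_{t-1}\mid\xi_{<t})\le M$ by the chain rule, in the order of the labels. If the label of $i$ exceeds $1/2$, its term is conditioned on a superset of the pool. The data are independent, so further conditioning can only increase this term. Averaging over the labels gives $\frac12\sum_i\iota_i\le M$, which proves (6).

*Step 3: proof of (7).* Fix the data. All norms in this step are $L^2$ norms. On functions of one row, let $E_t$ be the conditional expectation given the first $t$ entries. Let $K_t$ be the conditional expectation given the first $t-1$ entries and membership in $U_t$.

Encode membership by a fair sign. Its conditional mean given the row is $1$ with probability $q_t$, and $-q_t/(1-q_t)$ otherwise. This mean has second moment $q_t/(1-q_t)\le1/3$. By Cauchy–Schwarz,
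$$K_t^*K_t\preceq E_{t-1}+\tfrac13(I-E_{t-1}).\tag{8}$$

Next, $(1-p)^s\ge3/4$, and the events "the last visit is at time $t$" are disjoint. Hence
$$p\sum_t\|f(\xi_{<t},1,0,\dots)\|^2\le\tfrac43\|f\|^2,\qquad p\sum_t\|f(\xi_{<t},0,0,\dots)\|^2\le\tfrac43ps\,\|f\|^2\le\tfrac13\|f\|^2 .$$
Since $\partial_tE_{a-1}=0$ for $t\ge a$, it follows that
$$p\sum_{t\ge a}\|\partial_tf\|^2\le\tfrac{10}3\|(I-E_{a-1})f\|^2 .$$
Let $Q_0=E_0$ and $Q_a=E_a-E_{a-1}$. Every nonnegative nondecreasing weight $w$ is a nonnegative combination of the functions $\mathbf 1_{t\ge a}$, so
$$p\sum_tw(t)\|\partial_tf\|^2\le\tfrac{10}3\sum_{a\ge1}w(a)\|Q_af\|^2 .\tag{9}$$

Decompose $g$ into the orthogonal components $g_{\mathbf a}=(Q_{a_1}\otimes\dots\otimes Q_{a_k})g$. The function $G_{it}$ arises from $g$ by applying $\partial_t$ to row $i$ and $K_t$ to every other row. Apply (8) in the other rows. Then, for fixed $(a_l)_{l\ne i}$, apply (9) in row $i$ with $w(t)=3^{-\#\{l\ne i:\,a_l\ge t\}}$. This gives
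$$p\sum_{i,t}\|G_{it}\|^2\le\frac{10}3\sum_{\mathbf a}\|g_{\mathbf a}\|^2\sum_{i:\,a_i\ge1}3^{-\#\{l\ne i:\,a_l\ge a_i\}}.$$
Sorting the $a_i$ in decreasing order bounds the inner sum by $\sum_{r\ge0}3^{-r}=3/2$. This proves (7). ∎

**Lemma 7 (One stage with limited memory).** *With static masks, memory $m$ and $\theta\le1/4$, each stage is early with probability at most*
$$C\sqrt{\theta\,\frac{m+(1+B+\Sigma)/q}{B+\Sigma/\Lambda}}+\theta+o(1).$$

*Proof.* Fix a stage $j$. Let $\tilde X_{i1},\dots,\tilde X_{i\Lambda}$ be the noisy copies of $X_{ij}$ reserved for the first $\Lambda$ replies of client $i$ in this stage. Their average is
$$\bar X_i=v_j+\sqrt{B'}\,z_i',\qquad B'=B+\Sigma/\Lambda,$$
with independent $z'_i\sim\mathcal N(0,I_D/D)$. The deviations $\tilde X_{ir}-\bar X_i$ are independent of $(v_j,z')$. Let any further reply use $\bar X_i$. This changes the stage with probability at most $k\theta^{\Lambda+1}\le\theta$.

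Let $g$ be the vector $\hat u$ that ends the stage if the stage is early, and $g=0$ otherwise. Then $\Pr(\text{early})\le2\,\mathbb E\langle g,v_j\rangle$. Write
$$v_j=\Xi+\frac1{\sqrt{B'}}\sum_iz_i' .$$

The Gaussian vector $\Xi$ is uncorrelated with every $\bar X_i$, and hence independent of them. If the stage were continued for all $s$ rounds, its broadcasts would depend on $(v_j,z')$ only through the $\bar X_i$. The vector $g$ is zero or comes from one of those broadcasts. So $\mathbb E\langle g,\Xi\rangle^2\le s(1+k/B')/D=o(1)$.

For the other term, condition on $v_j$, the deviations, the seed, the keys, and all Gaussian vectors attached to indices $l<j$. Condition also on all participation variables except those of the clients $i\le k$ in stage $j$. The masks and the $z_i'$ keep their joint law.

Now $g$ is computed by a machine that simulates the server, records the stage lengths, and halts when stage $j$ ends. For large $d$ it has at most $2^{md}(s+1)^{J+1}\le e^{2md}$ states. Its initial state is a function of the masks. After known terms are removed, a reply is
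$$\sqrt{c_0n}\,b_i-\nabla_x\big[\omega_j\langle\Pi(u),\tilde X\rangle\big],$$
where $\tilde X$ is the copy in use. The second term has norm at most $C\|\tilde X\|$.

After standardizing $z_i'$ and $b_i$, Lemma 6 applies with $M=2md$. On average over the conditioning, $\mathbb E\|\delta_{it}\|^2\le Cd(1+B+\Sigma)/n$. By Jensen's inequality and $D\ge d/2-1$,
$$\mathbb E\Big\langle g,\sum_iz_i'\Big\rangle\le C\sqrt{\theta\,\big(m+k(1+B+\Sigma)/n\big)} .$$
Dividing by $\sqrt{B'}$ completes the proof. ∎

### B.5 Proof of Theorem 4

We use three instances.

| Masks | $B$ | $\Sigma$ | $\theta^*$ |
|---|---|---|---|
| moving | $c_0$ | $c_0\nu$ | $c\max\{h^2/k,\ \min\{q,\sqrt{h/k}\}\}$ |
| static, if $m<\infty$ | $c_0$ | $c_0\nu$ | $c\min\{q,h^2/m\}/\Lambda$ |
| static, if $m\le k$ | $c_0(1+qm)$ | $0$ | $cq$ |

Take $s=\max\{1,\lfloor\theta^*/p\rfloor\}\ge\theta^*/(2p)$. If $s=1$, no stage is early. Otherwise $\theta\le\theta^*$, and for small $c$, Lemma 5 or Lemma 7 verifies the hypothesis of Lemma 4.

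Let $J=\lfloor\alpha S/\sqrt{1+B}\rfloor$, and suppose first that $J\ge1$. Replace $F_i(x)$ by $\frac{\gamma^2}{L'}F_i(L'w/\gamma)$, where $\gamma=\epsilon/C$ and $L'=\alpha L/(C\sqrt{1+B})$. By Lemma 3(a) and (2), on $\mathcal E$ the rescaled problem satisfies Assumptions 1–3 and has gap at most $\Delta$. By Lemma 4, its gradient exceeds $\gamma/10$ in all rounds up to
$$\frac{Js}2\ge\frac{\alpha S\,\theta^*}{8p\sqrt{1+B}}.$$

The three rows thus give $c\,\alpha S/p$ times, respectively,
$$\frac\nu k+\min\Big\{q,\frac{(1+\nu)^{1/4}}{\sqrt k}\Big\},\qquad\frac1\Lambda\min\Big\{q,\frac\nu m\Big\},\qquad\min\Big\{q,\sqrt{\frac qm}\Big\}.$$
For $m>k$ the third expression is dominated by the first. Together they account for the bracket in $\mathcal R_k$. The first row with $k=N$ also gives $cS$ rounds, because $s\ge1$.

It remains to prove the start-up bound $c(q+\nu/k)/p$. This also covers the case $J=0$, since $\theta^*\le C(q+\nu/k)$ in every row. Take $D=d$, $B=c_0n$, $\Sigma=c_0\nu$ and
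$$F_i(u)=\tfrac12\|u\|^2-\frac{\mathbf 1_{i\le k}}\alpha\langle u,X_{i1}\rangle .$$
On $\mathcal E$, rescaling with $L'=L$ gives an admissible problem, because $\epsilon^2\le L\Delta$. Before rescaling, $\|\nabla F\|\le0.1$ forces $\|u-v_1\|\le0.2$, and hence $\langle\hat u,v_1\rangle\ge1/2$.

Each reply is again determined by one combination $\mathbf G\mathbf a$. Step 1 and options 1 and 2 in the proof of Lemma 5 show that such a broadcast occurs within $s$ rounds with probability at most $Ckps/(n+\nu)+o(1)$. This is at most $0.1$ for $s\le c(q+\nu/k)/p$.

Finally, choose $k$ and the instance that give the largest bound, which is at least $c\mathcal T/\Lambda$. With probability at least $0.9-o(1)$, the random problem is admissible and the server fails on it for that many rounds. Some fixed admissible problem therefore makes the server fail with probability at least $3/4$. ∎
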